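# Paying Only for Overrides: Multi-Step Safe Policy Improvement in Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision Points RL overrides an unknown behavior policy in well-sampled neighborhoods and defers to it elsewhere. Its analysis bounds harm but not missed gains, and it leaves safe multi-step planning in continuous state spaces open. We address both questions when the data are $n$ independent trajectories and each neighborhood has a known total-variation error. Our polynomial-time algorithm returns a randomized policy with memory that, with high probability, is at least as good as the behavior after every history. Against any other policy, its expected regret is bounded by a sum of local approximation and sampling errors taken *only over that policy's overrides*, up to logarithmic factors and an additive $2/n$. States where the comparator defers need neither data nor smoothness. Given the overrides, the horizon enters only logarithmically, and the number of states does not enter. A lower bound shows that this sum is optimal in the worst case, up to logarithmic factors, among learners that provide the same safety with high confidence.

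## 1 Introduction

In many uses of batch reinforcement learning, the decision maker who produced the data is still present at deployment. A clinical support system, for example, can leave most decisions to the physician and intervene a few times during a long stay. Sharma et al. (2024) build Decision Points RL (DPRL) on this observation. DPRL overrides the behavior only with actions that were seen at least $N_\wedge$ times nearby and that appear advantageous. Otherwise it defers, so it never needs a model of the behavior.

Two questions remain. First, how much of the available improvement can be found safely? The guarantees for DPRL permit a loss of order $V_{\max}/((1-\gamma)\sqrt{N_\wedge})$, and they are also met by always deferring. Second, can one plan several overrides ahead when states are continuous? The continuous version of DPRL looks one step ahead, and its authors leave the extension open.

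The obstacle is that planners pass values between neighboring states at every backup. They therefore incur approximation and sampling error even at steps where the policy changes nothing. A logged trajectory, however, already simulates deferral exactly, and one needs to leave it only at an override. The difficulty is to learn where to leave it, using the same trajectories that evaluate the choice.

We make the following contributions, assuming independent trajectories and known total-variation errors for the neighborhoods.

(i) We give Relay, a multi-step algorithm for general state spaces. It needs no knowledge of the behavior and selects a neighborhood separately for each state and action.

(ii) With high probability its output is safe after every history, with no admissible loss.

(iii) Its expected regret against every policy is controlled by that policy's overrides. With values scaled to $[0,1]$, a policy that makes $K$ overrides on average, in neighborhoods of error $\epsilon$ and expected count $N$, is matched within $O(K\epsilon)+\tilde O(K/\sqrt N)+2/n$.

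(iv) We prove that no learner with the same safety, at failure probability at most $1/(8K^2)$, improves on this in the worst case by more than logarithmic factors.

## 2 Related Work

**Safe Policy Improvement.** Robust and high-confidence methods (Thomas et al., 2015; Petrik et al., 2016) and baseline bootstrapping (Laroche et al., 2019; Wienhöft et al., 2023) protect against performing worse than a baseline. The closest recent work is Engelen et al. (2026), which extends bootstrapping to abstractions of known quality. It uses a known abstract behavior policy, and its admissible loss contains the global transition error multiplied by $(1-\gamma)^{-2}$. Relative pessimism (Cheng et al., 2022; Bhardwaj et al., 2023) combines safety with regret bounds under global assumptions on a value or model class.

**Pessimism and Horizon Dependence.** Pessimistic value iteration bounds regret by the uncertainty summed over all steps of the comparator (Jin et al., 2021). Variance-aware versions are minimax optimal for tabular problems (Li et al., 2024). Horizon-free offline bounds are known for covered tabular problems (Ren et al., 2021) and realizable model classes (Wang et al., 2024). Whole trajectories help under linear value realizability, at a cost polynomial in the horizon (Tkachuk et al., 2024; Zhao and Qin, 2026).

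**Sparse Interventions.** Liu et al. (2023) plan under a budget of departures from the behavior and analyze the exact Bellman operator. Nie et al. (2021) learn when to start a treatment within a given policy class. Our bound needs neither a budget nor a policy class.

**Techniques We Borrow.** Reading continuation values off sample paths is due to Longstaff and Schwartz (2001). Running an experts algorithm at every state is due to Even-Dar et al. (2009). Our actor is a variant of Prod (Cesa-Bianchi et al., 2007) with almost no regret to one distinguished expert, as in Even-Dar et al. (2008) and Sani et al. (2014). The deployed policy adapts the certified policies of Bai et al. (2020), and our use of total variance follows Azar et al. (2013). What is new is the combination, together with an analysis that confines all errors to overrides.

## 3 Background

We consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, and transition kernels $P_a(s,\cdot)$. An episode ends in one of two terminal states, whose label $Y\in\{0,1\}$ is its outcome. States may be revisited. The dataset consists of $n\ge2$ independent, identically distributed trajectories of an unknown stationary behavior policy $\pi_b$.

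A policy may be randomized and history dependent. At time $t$ it chooses $A_t\in\mathcal A\cup\{\bot\}$. The choice $\bot$ means *defer* and has kernel $P_\bot(s,\cdot)=\sum_a\pi_b(a|s)P_a(s,\cdot)$. Any other choice is an *override*. We write $V^\pi(s)=\mathbb E^\pi_s[Y]$, and $V^b$ for the value of always deferring. Value functions equal the outcome at terminal states. The expected episode length is at most a known $H\ge1$ under every policy and from every state.

This includes discounted MDPs with rewards in $[0,R_{\max}]$. End the episode with probability $1-\gamma$ at each step, with an outcome of mean $R_t/R_{\max}$, and truncate the logged trajectories in the same way. Then $H=1/(1-\gamma)$ and all values are divided by $V_{\max}=R_{\max}/(1-\gamma)$.

A policy is **safe at every history** if, from every start state and at every time $t$,
$$\mathbb E^\pi[\,Y\mid S_0,A_0,\dots,S_t\,]\ \ge\ V^b(S_t)\quad\text{almost surely.}$$

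Neighborhoods are described by a countable family of *regions* $B\subseteq\mathcal S\times\mathcal A$. Let $p_B$ be the probability that a logged trajectory visits $B$, and let $n_B=np_B$. Let $P_B$ be the law of the state that follows the first visit, given that there is one. A known $M\ge1$ bounds $\sum_Bp_B$, the expected number of regions visited by one trajectory.

**Assumption 1 (Known local error).** For each state $s$ and choice $u\in\mathcal A\cup\{\bot\}$, the learner has a finite list $\mathcal N(s,u)$ of regions and numbers $\epsilon(s,u,B)\ge0$, measurable in $s$. For each listed $B$ with $p_B>0$,
$$|P_uf(s)-P_Bf|\le\epsilon(s,u,B)\quad\text{for all measurable } f \text{ with values in }[0,1].$$

Lists may be empty, so the assumption can be made for as few states as one likes. Three cases illustrate it.

- *Discrete states.* Use $\{(s,a)\}$ for $a$ and $\{s\}\times\mathcal A$ for $\bot$, with $\epsilon=0$ and $M=2H$.
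- *Continuous states.* For cells $Q\ni s$ of several sizes, use $Q\times\{a\}$ and $Q\times\mathcal A$. Then $P_B$ is a mixture of the kernels $P_u(s',\cdot)$ with $s'\in Q$. Their total-variation diameter is a valid $\epsilon$.
- *Visible proposals.* If the behavior's proposed action is seen before the override decision, add it to the state and represent $\bot$ by that action's regions. Then only the dynamics need to be smooth, and $\pi_b$ may be discontinuous.

Relay sees a state only through region membership, lists and errors. The state may therefore contain unrecorded variables.

## 4 Challenges with Prior Algorithms

**The Advantage Filter.** DPRL admits an action only if it looks good when the behavior takes over afterwards. With enough data, this excludes every action that is harmful alone but pays off after a later override. A near-optimal method needs another route to safety.

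**Planning in an Aggregated Model.** The natural extension of DPRL treats well-visited cells as states and plans in the resulting model. This introduces error at states where no override is needed.

**Proposition 1.** *Let $H\ge3$ be odd and $\epsilon=1/H$. There are two MDPs with a common partition into cells, in which kernels within a cell differ by at most $\epsilon$ in total variation. In each, an optimal policy overrides once, at the start state. Any planner that sees only the exact expected counts of (cell, action, next cell) transitions has regret at least $\sqrt\epsilon/7$ in one of them. Relay, with the cells as neighborhoods, has expected regret $\tilde O(n^{-1/2})$ in both.*

**Reusing Trajectories.** Following logged trajectories avoids this error, but the label of a trajectory then depends on the later overrides, which are themselves learned. Using fresh data for every time step inflates the sampling error by $\sqrt H$. Using fresh data for every override inflates it by $\sqrt K$. Relay splits the data only logarithmically many ways.

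## 5 Method

Fix $\delta\in(0,1)$ and set
$$L=4\log(8nHM/\delta),\qquad J=\lceil\log_2n\rceil,\qquad m=\lfloor n/(J+1)\rfloor.$$
Then $L\ge8$, $J+1\le L/2$ and $m\ge n/L$. Split the data into a pilot block and $J$ *phases*, each with $m$ trajectories. Ties below are broken in a fixed order.

**Decision Points.** Let $N_B$ be the number of pilot trajectories that visit $B$, and let $\hat v(B)$ be their mean outcome. *Keep* $B$ if $N_B\ge16L$, and put $\eta_B=\sqrt{L/N_B}\le1/4$. Define
$$e(s,u)=\min\Big\{1,\ \min_{B\in\mathcal N(s,u)\text{ kept}}\big[\epsilon(s,u,B)+7L\eta_B\big]\Big\}.$$
The pair $(s,u)$ is *supported* if $e(s,u)<1$. In that case $B(s,u)$ denotes the minimizing region, and $\epsilon(s,u)$ and $\eta(s,u)$ denote its parameters. A state is a *decision point* if $\bot$ and at least one action are supported there.

**Training.** Phase $i$ uses $\lambda=2^{-i}$ and
$$\psi(y)=y-\lambda y(1-y).$$
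We suppress the phase index. Round $k=1,\dots,m$ processes the $k$th trajectory of the phase.

The *critic* stores $g_k(B)\in[0,1]$ for each kept region, with $g_1=0$ in the first phase. The *actor* stores halting probabilities $x_k(s)$. Every phase starts with $x_1(s)=e^{-L}$ at decision points, and $x_k(s)=0$ elsewhere. At a decision point, let
$$h_k(s)=\max_{a:\,(s,a)\text{ supported}}\big[g_k(B(s,a))-2e(s,a)\big],\qquad f_k(s)=\big(h_k(s)-4e(s,\bot)\big)_+,$$
and let $a_k(s)$ attain the maximum.

The *round-$k$ label* of a path is defined by walking along it and halting at each nonterminal state $s$ with probability $x_k(s)$, using fresh coins. The label is $f_k(s)$ if the walk halts at $s$. If it never halts, the label is the outcome.

For each kept $B$ visited by the $k$th trajectory, let $Z_k(B)$ be the label of the path that starts just after the first visit. For these $B$, and for all decision points $s$ with $B(s,\bot)=B$, update
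$$g_{k+1}(B)=g_k(B)+\lambda\eta_B\big(Z_k(B)-g_k(B)\big),\tag{1}$$
$$x_{k+1}(s)=\min\Big\{1,\ x_k(s)\big[1+\eta_B\big(f_k(s)-Z_k(B)-\epsilon(s,\bot)\big)\big]\Big\}.\tag{2}$$
All other entries are unchanged. At the end of the phase, let $\bar Z(B)$ be the mean of the labels for $B$, or $0$ if there were none. The next phase starts from $g_1(B)=\psi(\bar Z(B))$, where $\psi$ belongs to the phase just finished.

**Deployment.** Unrolling (1) gives a convex combination
$$g_k(B)=\omega_0\,g_1(B)+\sum_{1\le j<k}\omega_jZ_j(B),\tag{3}$$
where $\omega_j=0$ if round $j$ did not visit $B$. The weights depend on $k$ and $B$. Define a distribution $\nu_k(B)$ that selects round $j$ with probability $\omega_j$. With probability $\omega_0$ it selects a uniformly random round of the previous phase. In the first phase it instead selects *retirement*, which means deferring from then on.

The output $\hat\pi$ holds a round, initially a uniformly random round of phase $J$. While holding round $k$, it defers at $s$ with probability $1-x_k(s)$. Otherwise it halts and tests whether
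$$h_k(s)>0\quad\text{and}\quad\psi(h_k(s))\ge\hat v(B(s,\bot))+e(s,\bot).\tag{4}$$
If so, it plays $a=a_k(s)$ and draws a new round from $\nu_k(B(s,a))$. If not, it retires.

The actor need not be tabulated, because $x_k(s)$ can be computed on demand by replaying (2) from the stored critics and labels. Training and acting therefore take a number of arithmetic operations polynomial in the data length, $|\mathcal A|$, the list lengths and the number of visited regions.

## 6 Analysis

Define the *local error* of a choice by
$$c(s,u)=\min\Big\{1,\ \min_{B\in\mathcal N(s,u)}\Big[\epsilon(s,u,B)+\frac{10L^2}{\sqrt{n_B}}\Big]\Big\}.$$
Up to logarithms, this is the usual bias-plus-noise bound for estimating one bounded mean from the best available neighborhood.

**Theorem 2 (Safety and regret).** *Under Assumption 1, the output of Relay satisfies the following.*

*(a) With probability at least $1-\delta$, $\hat\pi$ is safe at every history.*

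*(b) For every state $s$ and every policy $\pi$,*
$$V^\pi(s)-\mathbb E\big[V^{\hat\pi}(s)\big]\ \le\ 8\,\mathbb E^\pi_s\Big[\sum_{t:\,A_t\ne\bot}\big(c(S_t,A_t)+c(S_t,\bot)\big)\Big]+\frac2n .$$
*The expectation on the left is over the data and the training coins.*

**Proof sketch.** The critic moves quickly, and its noise can be far larger than $e(s,a)$. However, this noise is at most $O(L\eta_B)$ plus $\lambda$ times a label variance, and the convexity of $\psi$ absorbs the second term. Hence $\psi$ of a label is a valid lower bound, in expectation, on what the deployed policy earns. Since $\psi(y)\ge y-\lambda/4$, the variance is paid for once per phase, however many overrides occur. Test (4) then gives (a).

For (b), we sum the expected labels over the first $t$ rounds and follow the comparator. The actor has almost no regret to deferral, so a deferral leaves $t$ unchanged and costs $e^{-L}$. An override costs its local error and lowers $t$ by the lag of the critic, which averages at most a fraction $\eta_B/\lambda$ of the phase. The lost rounds fall back on the previous phase at a price $O(\lambda)$ each, so $\lambda$ cancels. Full proofs are in Appendix A.

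**Discussion.** Suppose $\pi$ makes $K$ overrides on average. Suppose that at each of them, the action and $\bot$ both have a region with error at most $\epsilon_r$ and $n_B\ge N_\wedge$. Then the regret is at most
$$16K\big(\epsilon_r+10L^2/\sqrt{N_\wedge}\big)+2/n .$$
One run achieves this for all $K$, $\epsilon_r$ and $N_\wedge$. Between overrides, $\pi$ may pass through states that are never observed twice and that resemble no other state.

**Corollary 3 (Continuous states).** *Let $\mathcal S\subseteq[0,1]^d$ and $\beta\in(0,1]$. Suppose $\mathrm{TV}(P_u(s,\cdot),P_u(s',\cdot))\le\Lambda\|s-s'\|_\infty^\beta$ for all $u\in\mathcal A\cup\{\bot\}$, with $\Lambda,\beta$ known. Use the dyadic cubes of side $1,\frac12,\dots,2^{-J}$ as cells, with $M=2(J+1)H$. Let $\pi$ make $K$ overrides on average from $s$. Suppose that at each override $(s',a)$, every such cube $Q\ni s'$ of side $r$ has $p_{Q\times\{a\}}\ge\kappa r^d$, where $\kappa\in[1/n,1]$. Then Theorem 2(a) holds and*
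$$V^\pi(s)-\mathbb E\big[V^{\hat\pi}(s)\big]\le16K(2\Lambda+10L^2)(\kappa n)^{-\beta/(2\beta+d)}+2/n .$$

Each override thus costs the rate of a single nonparametric regression. The next theorem shows that under our notion of safety, both parts of the local error must be added over overrides.

**Theorem 4 (Lower bound).** *Let $0<N_1\le\dots\le N_K$ and $\epsilon_1,\dots,\epsilon_K\ge0$ satisfy*
$$\Delta:=\sum_{j=1}^K\big(\epsilon_j+N_j^{-1/2}\big)\le1,\qquad n\ge2\sum_{j=1}^KN_j .$$
*There are $K+1$ finite MDPs with a common behavior policy that satisfy Assumption 1 with common lists and errors. In one of them, an optimal policy from a state $s_1$ makes $K$ overrides, and at the $j$th, both the action and $\bot$ have a region with error at most $\epsilon_j$ and $n_B\ge N_j$. Suppose a learner is safe at every history with probability at least $1-1/(8K^2)$ in each of the MDPs. Then its expected regret against this policy at $s_1$ is at least $\Delta/16$, even if it knows $\pi_b$.*

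On this instance, Theorem 2 gives regret at most $160L^2\Delta+2/n$.

**Comparison to baselines.** The bounds of Sharma et al. (2024), Laroche et al. (2019) and Engelen et al. (2026) allow a loss relative to the behavior that grows with the horizon. Theorem 2(a) allows none, and part (b) also guarantees gains. If the comparator never defers, (b) has the familiar form of a pessimism bound. Every deferral removes a term from the sum, including its approximation error. When almost every step is an override, variance-aware tabular bounds can be smaller, but they do not provide (a).

## 7 Limitations and Discussion

Assumption 1 is stronger, where it is used, than the closeness of behavior action-values assumed by DPRL. Some strengthening is needed for a regret bound. Two actions never logged at $s$ may lead to two states with equal behavior value, only one of which can be improved, and behavior values do not reveal which is which.

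Safety relies on the supplied errors being valid and on the behavior remaining $\pi_b$ after deployment. The output is randomized and remembers one index, so it is harder to review than a fixed list of changes. The regret bound is in expectation, and its constants are not tuned for practice. Theorem 4 does not apply to learners that are only required to be safe at the start state.

## 8 Conclusion and Future Work

When the behavior is available for deferral and neighborhoods have known total-variation errors, safe multi-step improvement costs one local estimation error per override of the comparator, up to logarithms. Under safety at every history, this cost is unavoidable in the worst case. It remains open whether a stationary deterministic policy can attain the same bound, and whether smoothness of all policies' values can replace Assumption 1.

## A Proofs

### A.1 Notation and Concentration

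On $[0,1]$ the function $\psi$ is convex, fixes $0$ and $1$, and has slope in $[\frac12,2]$. It satisfies $y-\lambda/4\le\psi(y)\le y$ and
$$\mathbb E\psi(Z)=\psi(\mathbb EZ)+\lambda\operatorname{Var}Z.\tag{5}$$

Consider a fresh behavior trajectory from $s$. Let $W_k(s)$ be the expectation of its round-$k$ label, and let $\Psi_k(s)$ be the expectation of $\psi$ of that label. Both functions are determined before round $k$, and
$$W_k=x_kf_k+(1-x_k)P_\bot W_k,\tag{6}$$
where we set $f_k=0$ outside the decision points. Write $\bar W=\frac1m\sum_kW_k$ and $\mu_B=mp_B$.

For a fixed kept region $B$, let $I_k$ indicate that round $k$ visits it. Then $I_k$ is Bernoulli$(p_B)$ and independent of the past. By the strong Markov property, given the past and $I_k=1$, the label $Z_k(B)$ has mean $P_BW_k$. Call its conditional variance $\sigma_k^2$. By (5),
$$P_B\Psi_k=\psi(P_BW_k)+\lambda\sigma_k^2.\tag{7}$$

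We use the following form of Freedman's (1975) inequality. If $X_k$ are martingale differences and $\theta>0$ is a constant with $|\theta X_k|\le1$, then with probability at least $1-e^{-L}$,
$$\sum_kX_k\le\theta\sum_k\operatorname{Var}(X_k\mid\text{past})+L/\theta.\tag{8}$$
It follows from $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality.

**Lemma 5 (Concentration).** *The pilot block satisfies the following event $\mathcal E_0$ with probability at least $1-\delta/(2n)$:*

- *every kept $B$ has $\mu_B\ge N_B/8$ and $|\hat v(B)-P_BV^b|\le\eta_B$;*
- *every $B$ with $\mu_B\ge32L$ has $N_B\ge\mu_B/2$.*

*Given any pilot block in $\mathcal E_0$, the following event $\mathcal E_1$ has probability at least $1-\delta/(2n)$. For every phase, kept region $B$ and round $k$, with the weights of (3),*
$$|\bar Z(B)-P_B\bar W|\le12\eta_B,\tag{9}$$
$$\sum_{1\le j<k}\omega_j\big(Z_j(B)-P_BW_j\big)\le\frac\lambda2\sum_{1\le j<k}\omega_j\sigma_j^2+2L\eta_B.\tag{10}$$

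**Proof.** Fix $B$, write $\mu=\mu_B$, and let $q=\max(8\mu,16L)$. Since $e\mu/q\le e^{-1}$, the Chernoff bound gives
$$\Pr(N_B\ge q)\le(e\mu/q)^q\le(e\mu/q)e^{1-q}\le\mu e^{-L}.$$
If $\mu\ge32L$, then $\Pr(N_B<\mu/2)\le e^{-\mu/8}\le\mu e^{-L}$.

The region is kept with probability at most $\mu$. Given which trajectories visit it, their outcomes are independent with mean $P_BV^b$. By Hoeffding's inequality, their mean then deviates by more than $\eta_B$ with probability at most $2e^{-2L}\le e^{-L}$. Summing over regions gives $\Pr(\mathcal E_0^c)\le3mMe^{-L}\le\delta/(2n)$.

On $\mathcal E_0$, kept regions have $\mu\ge2L$, so there are at most $mM$ of them. Fix one of them and a phase. Apply (8) with $\theta=\sqrt{L/\mu}$ to $\pm(I_kZ_k-p_BP_BW_k)$ and to $\pm(I_k-p_B)$. Their conditional variances are at most $p_B$, so both sums are at most $2\sqrt{\mu L}$ in absolute value. Since $\bar Z\sum I_k=\sum I_kZ_k$ and $\bar Z\in[0,1]$, we obtain $\mu|\bar Z-P_B\bar W|\le4\sqrt{\mu L}$. Now $\mu\ge N_B/8$ gives (9).

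For (10), fix $r\le m$ and let $\alpha=\lambda\eta_B$. Give the $l$th round that visits $B$ the weight $\alpha(1-\alpha)^{r-l}$ if $l\le r$, and give all other rounds weight zero. The weight of round $j$ is at most $\alpha$ and is determined by the past and $I_j$. Apply (8) to the weighted errors $Z_j-P_BW_j$, conditioning on the past and $I_j$, with $\theta=1/(2\eta_B)$. As $\theta\alpha=\lambda/2$, this proves (10) for all $k$ preceded by exactly $r$ visits.

A union bound gives $\Pr(\mathcal E_1^c)\le JmM(m+4)e^{-L}\le5n^2Me^{-L}\le\delta/(2n)$. $\square$

On $\mathcal E_0$, every kept region and every decision point satisfy
$$\frac1{\eta_Bp_B}\le\frac{8m\eta_B}{L}\le m\eta_B,\qquad\big|\hat v(B(s,\bot))-V^b(s)\big|\le e(s,\bot).\tag{11}$$
The first bound uses $N_B=L/\eta_B^2$. The second uses $V^b=P_\bot V^b$ and Assumption 1.

### A.2 Safety

Let $V_k(s)$ be the true value of the deployed policy when it is at $s$ and holds round $k$.

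**Lemma 6.** *On $\mathcal E_0\cap\mathcal E_1$, every round of every phase satisfies $V_k\ge\Psi_k$ and $V_k\ge V^b$.*

**Proof.** We use induction over the rounds of all phases, in chronological order.

*Step 1: the critic.* Fix a kept $B$. Let $V_-$ be the average value of the rounds of the previous phase, or $V^b$ in phase 1. We have
$$\psi(g_1(B))\le g_1(B)\le P_BV_-+24\eta_B.\tag{12}$$
This is trivial in phase 1. Otherwise, mark objects of the previous phase with a minus sign. Then (9), Jensen's inequality and the induction hypothesis give
$$g_1(B)=\psi_-(\bar Z_-)\le\psi_-(P_B\bar W_-)+24\eta_B\le\frac1m\sum_jP_B\Psi_{j,-}+24\eta_B\le P_BV_-+24\eta_B .$$

Let $z=\omega_0g_1(B)+\sum_{j\ge1}\omega_jP_BW_j$. By (3), (10), the slope bound, convexity and (7),
$$\psi(g_k(B))\le\psi(z)+\lambda\sum_{j\ge1}\omega_j\sigma_j^2+4L\eta_B\le\omega_0\psi(g_1(B))+\sum_{j\ge1}\omega_jP_B\Psi_j+4L\eta_B .$$
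The value after a draw from $\nu_k(B)$ is $V_\nu=\omega_0V_-+\sum_{j\ge1}\omega_jV_j$. The induction hypothesis, (12) and $24\le3L$ yield
$$\psi(g_k(B))\le P_BV_\nu+7L\eta_B.\tag{13}$$

*Step 2: halting.* We show that the value upon halting at $s$ is at least $\max\{\psi(f_k(s)),V^b(s)\}$.

Suppose (4) holds, and let $a=a_k(s)$ and $B=B(s,a)$. By Assumption 1, (13) and $\psi'\ge\frac12$, the value is
$$P_aV_\nu(s)\ge\psi(g_k(B))-e(s,a)\ge\psi(h_k(s)).$$
This is at least $\psi(f_k(s))$. By (4) and (11), it is also at least $V^b(s)$.

Suppose (4) fails, so that the value is $V^b(s)$. If $f_k(s)=0$ there is nothing to prove. Otherwise $h_k(s)>0$, so the second condition in (4) failed. By (11),
$$V^b(s)\ge\psi(h_k(s))-2e(s,\bot)\ge\psi\big(h_k(s)-4e(s,\bot)\big)=\psi(f_k(s)).$$

*Step 3: waiting.* Until it halts or the episode ends, the policy follows the behavior, with the same halting rule that defines the label. Since $\psi(Y)=Y$, Step 2 gives $V_k\ge\Psi_k$. Since $V^b(S_t)$ is a bounded martingale under the behavior, Step 2 and optional stopping give $V_k\ge V^b$. $\square$

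**Proof of Theorem 2(a).** Given the history and the policy's memory, the expected outcome is either $V_k(S_t)$ for the round held or $V^b(S_t)$ after retirement. Apply Lemmas 5 and 6 and average over the memory. $\square$

### A.3 Regret

Fix a pilot block in $\mathcal E_0$. Expectations of training quantities are now over the remaining data and coins. We do not condition on $\mathcal E_1$. In phase $i$, define
$$F_t=\sum_{k=1}^t\mathbb EW_k\quad(0\le t\le m),\qquad v_i=F_m/m .$$
Let $v_0=1$ on $\mathcal S$. At a terminal state with outcome $y$, we have $F_t=ty$ and $v_i=y$.

**Lemma 7 (Actor).** *For every $s\in\mathcal S$ and $t\le m$,*
$$F_t(s)\ge P_\bot F_t(s)-me^{-L}.\tag{14}$$
*If $s$ is a decision point, then also*
$$F_t(s)\ge\sum_{k\le t}\mathbb Ef_k(s)-2t\,\epsilon(s,\bot)-12m\,\eta(s,\bot).\tag{15}$$

**Proof.** Outside the decision points, $W_k=P_\bot W_k$. So fix a decision point, drop the argument $s$, and let $B,\epsilon,\eta,p$ refer to $B(s,\bot)$. Put
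$$d_k=\eta I_k(f_k-Z_k(B)-\epsilon),\qquad D_k=f_k-P_BW_k-\epsilon .$$
Then $|d_k|\le\frac12$, $\mathbb E[d_k\mid\text{past}]=\eta pD_k$ and $\mathbb Ed_k^2\le4\eta^2p$. By (6) and Assumption 1,
$$W_k-P_\bot W_k\ge x_kD_k,\qquad f_k-W_k\le(1-x_k)D_k+2\epsilon.\tag{16}$$

Update (2) gives $x_{k+1}-x_k\le x_kd_k$. Summing and taking expectations, $\eta p\sum_{k\le t}\mathbb E[x_kD_k]\ge-e^{-L}$. Together with (11) and (16), this proves (14).

The function $\phi(x)=\log x-x$ is maximal at $1$, so the cap in (2) can only increase it. Since $\log(1+d)\ge d-d^2$ for $|d|\le\frac12$,
$$\phi(x_{k+1})-\phi(x_k)\ge(1-x_k)d_k-d_k^2 .$$
The total increase of $\phi$ is at most $\phi(1)-\phi(e^{-L})\le L$. Hence, by (11),
$$\sum_{k\le t}\mathbb E[(1-x_k)D_k]\le\frac L{\eta p}+4t\eta\le12m\eta .$$
With (16), this proves (15). $\square$

We assign two costs to each choice. For deferral, let $\tau(s,\bot)=0$ and $\xi(s,\bot)=e^{-L}$. For an action, let
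$$\tau(s,a)=3e(s,a)+6e(s,\bot),\qquad\xi(s,a)=15\big(\eta(s,a)+\eta(s,\bot)\big),$$
except that $\xi(s,a)=0$ if $(s,a)$ or $(s,\bot)$ is unsupported.

**Lemma 8 (One step).** *In phase $i$, for each state $s$, choice $u$ and $t\le m$, there is a random integer $t'\in[0,t]$ such that*
$$F_t(s)\ge\mathbb E_{t'}\,P_u\big[F_{t'}+(t-t')v_{i-1}\big](s)-t\,\tau(s,u)-m\,\xi(s,u).$$

**Proof.** For $u=\bot$, take $t'=t$ and use (14). If $u=a$ and one of the two pairs is unsupported, take $t'=t$. The claim then follows from $0\le F_t\le t$ and $\tau\ge1$.

Otherwise let $B=B(s,a)$ and $\eta=\eta_B$. We first note that
$$\mathbb Eg_1(B)\ge P_Bv_{i-1}-13\eta-2\lambda.\tag{17}$$
For $i=1$ the right side is negative. For $i>1$ we have $g_1(B)\ge\bar Z_-(B)-\lambda/2$. So (17) follows from (9) and $\Pr(\mathcal E_1^c)\le1/n\le\eta$.

Let $q=\lambda\eta p_B$. Taking expectations in (1) gives
$$\mathbb Eg_{k+1}(B)=(1-q)\,\mathbb Eg_k(B)+q\,P_B\mathbb EW_k .$$
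Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $q$. The recursion has the solution
$$\mathbb Eg_k(B)=\sum_{l=1}^{k-1}\Pr(G=l)\,P_B\mathbb EW_{k-l}+\Pr(G\ge k)\,\mathbb Eg_1(B).$$
Set $t'=(t-G)_+$ and sum over $k\le t$:
$$\sum_{k\le t}\mathbb Eg_k(B)=\mathbb E_{t'}\big[P_BF_{t'}+(t-t')\,\mathbb Eg_1(B)\big].$$

We have $t-t'\le m$, and $\mathbb E(t-t')\le1/q\le m\eta/\lambda$ by (11). The function $F_{t'}+(t-t')v_{i-1}$ has values in $[0,t]$. Thus (17) and Assumption 1 give
$$\sum_{k\le t}\mathbb Eg_k(B)\ge\mathbb E_{t'}P_a\big[F_{t'}+(t-t')v_{i-1}\big](s)-t\,\epsilon(s,a)-15m\eta .$$
Finally, substitute $f_k(s)\ge g_k(B)-2e(s,a)-4e(s,\bot)$ into (15) and use $\epsilon(s,u)\le e(s,u)$. $\square$

**Lemma 9.** *For $0\le i\le J$, every policy $\pi$ and every state $s$,*
$$v_i(s)\ge\mathbb E_s^\pi\Big[Y-\sum_j(\tau+i\xi)(S_j,A_j)\Big].$$

**Proof.** The case $i=0$ is trivial. Assume the claim for $i-1$, and run $\pi$ from $s$. Alongside it, run a counter that $\pi$ does not see. Set $t_0=m$, and draw $t_{j+1}$ with fresh randomness as the $t'$ of Lemma 8 for $(S_j,A_j,t_j)$. Define
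$$\Gamma_j=\mathbb E^\pi\Big[Y-\sum_{l\ge j}\big(\tau+(i-1)\xi\big)(S_l,A_l)\ \Big|\ S_0,A_0,\dots,S_j\Big].$$
The continuation of $\pi$ from any history is again a policy. So the induction hypothesis gives $v_{i-1}(S_{j+1})\ge\Gamma_{j+1}$.

Let $\mathbb E_j$ condition on the history up to $S_j$ and on $t_0,\dots,t_j$, and evaluate $\tau,\xi$ at $(S_j,A_j)$. Lemma 8 and the definition of $\Gamma_j$ give
$$F_{t_j}(S_j)\ge\mathbb E_j\big[F_{t_{j+1}}(S_{j+1})+(t_j-t_{j+1})\Gamma_{j+1}-t_j\tau-m\xi\big],$$
$$(m-t_j)\Gamma_j=(m-t_j)\,\mathbb E_j\big[\Gamma_{j+1}-\tau-(i-1)\xi\big].$$
Adding these shows that $X_j=F_{t_j}(S_j)+(m-t_j)\Gamma_j$ satisfies
$$X_j\ge\mathbb E_j\big[X_{j+1}-m(\tau+i\xi)\big].$$
The process $X_j$ is bounded, because costs are bounded and expected lengths are at most $H$. It starts at $mv_i(s)$ and ends at $mY$. Optional stopping completes the induction. $\square$

**Proof of Theorem 2(b).** We first check that $e(s,u)\le c(s,u)$ on $\mathcal E_0$. If $c(s,u)<1$, its minimizing region has $n_B>100L^4$, so $\mu_B\ge n_B/L\ge32L$. By Lemma 5 this region is kept, and
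$$7L\eta_B\le7L\sqrt{2L/\mu_B}\le10L^2/\sqrt{n_B}.$$

For supported pairs, $\eta(s,u)\le e(s,u)/(7L)$. Since $J\le L/2$, every override therefore has
$$(\tau+J\xi)(s,a)\le8\big(c(s,a)+c(s,\bot)\big).$$
The deferrals together cost at most $JHe^{-L}\le1/(4n)$ in expectation.

On $\mathcal E_1$, Lemma 6 applied to the last phase gives
$$V^{\hat\pi}\ge\frac1m\sum_k\Psi_k\ge\bar W-2^{-J}/4\ge\bar W-\frac1{4n}.$$
Given the pilot block, it follows that $\mathbb EV^{\hat\pi}\ge v_J-1/(4n)-\delta/(2n)$. Now apply Lemma 9 with $i=J$ and average over the pilot block. The event $\mathcal E_0^c$ adds at most $\delta/(2n)$ to the regret, so the additive terms total less than $2/n$. $\square$

**Proof of Corollary 3.** Let $r_0=(\kappa n)^{-1/(2\beta+d)}\in[1/n,1]$, and choose a dyadic side $r\in[r_0,2r_0)$ with $r\le1$. At an override, both $Q\times\{a\}$ and $Q\times\mathcal A$ have error at most $2\Lambda r_0^\beta$. Both have $n_B\ge\kappa nr_0^d=r_0^{-2\beta}$. Apply Theorem 2. $\square$

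### A.4 Lower Bounds

**Proof of Theorem 4.** The states are $s_1,\dots,s_{K+1}$ and $s'_1,\dots,s'_K$. The actions are *stop* and *go*. Put
$$y_1=\tfrac14,\qquad y_{j+1}=y_j+\tfrac18\big(\epsilon_j+N_j^{-1/2}\big).$$
In MDP $0$, *stop* at $s_j$ ends the episode with a Bernoulli$(y_j)$ outcome. For $j\le K$, *go* at $s_j$ and both actions at $s'_j$ lead to $s_{j+1}$. At $s_{K+1}$, both actions act as *stop*.

The behavior plays *stop* at every $s_j$ and *go* at every $s'_j$. For $j\le K$, logged trajectories start at $s_j$ and at $s'_j$ with probability $N_j/n$ each. Otherwise they start at $s_{K+1}$.

For $j\le K$, the region $\{(s_j,\text{stop})\}$ represents $(s_j,\bot)$ with error $0$. Its expected count lies in $[N_j,2N_j]$, because the $N_j$ are nondecreasing. The region $\{(s'_j,\text{go})\}$ represents $(s_j,\text{go})$ with error $\epsilon_j$ and has expected count $N_j$. All other lists are empty. From $s_1$, going $K$ times and then deferring is optimal, with value $y_{K+1}=y_1+\Delta/8$.

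MDP $j\in\{1,\dots,K\}$ differs from MDP $0$ in two ways:

- the mean $y_j$ becomes $y'_j=y_j+N_j^{-1/2}/4\in[\frac14,\frac58]$;
- *go* at $s_j$ ends the episode with outcome $0$ with probability $\epsilon_j<1$.

Assumption 1 still holds. The second change does not affect the data. So the $\chi^2$ divergence of one trajectory under MDP $0$ from one under MDP $j$ is at most
$$\frac{2N_j}n\cdot\frac{1/(16N_j)}{3/16}=\frac2{3n}.$$
By Cauchy–Schwarz, every event $E$ has $\Pr_0(E)\le\sqrt{e^{2/3}\Pr_j(E)}\le\sqrt{2\Pr_j(E)}$.

Let $E_j$ be the event that $j$ is the largest index in $\{1,\dots,K\}$ at which the learned policy, started from $s_1$, plays *go* with positive probability. This property of a policy is the same in all the MDPs. On $E_j$, in MDP $j$, going at $s_j$ has value
$$(1-\epsilon_j)y_{j+1}\le y_{j+1}-\epsilon_j/4<y'_j=V^b(s_j),$$
while the other choices have value $y'_j$. The policy is then unsafe at a history of positive probability.

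Hence $\Pr_j(E_j)\le1/(8K^2)$, and so $\Pr_0(E_j)\le1/(2K)$. In MDP $0$, with probability at least $\frac12$ none of the $E_j$ occurs. In that case the policy has value $y_1$ and regret $\Delta/8$. Regret is never negative, so its expectation is at least $\Delta/16$. $\square$

**Proof of Proposition 1.** The two MDPs are indexed by $\sigma=\pm1$. The actions are $\pm1$, and the behavior is uniform. At the start state, action $a$ draws $z\in\{\pm1\}^H$ uniformly among the vectors with majority $a$, and moves to $(1,z_1,\dots,z_H)$.

Later actions have no effect. From $(t,z_t,\dots,z_H)$, the episode ends with probability $\epsilon$ and outcome $(1+\sigma z_t)/2$. Otherwise it moves to $(t+1,z_{t+1},\dots,z_H)$, or ends with a fair coin if $t=H$. The cell of this state omits $z_t$. The start and terminal states are their own cells. Kernels within a cell differ by at most $\epsilon$, and episodes have length at most $H+1$.

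Under the behavior, $z$ is uniform. So $z_t$ is independent of the cell at level $t$ and of the event that this level is reached. The expected transition counts therefore do not depend on $\sigma$.

The value of the first action $a$ is $\frac12+\sigma aw$, where
$$w=\frac{1-(1-\epsilon)^H}{2}\cdot\frac{\mathbb E|z_1+\dots+z_H|}{H}\ge\frac1{4\sqrt{3H}}\ge\frac{\sqrt\epsilon}7 .$$
Here we used $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ for $X=\sum_tz_t$. A planner with the same input in both MDPs has average value $\frac12$ across them, so its regret is at least $w$ in one.

The regions at the start state have error $0$ and $n_B\ge n/2$. Theorem 2(b) thus bounds the expected regret of Relay by $O(L^2/\sqrt n)$. $\square$
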